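# Tracking Five Degrees of Freedom of a Generic Submersible with a Single Thruster

Claude

*Autonomous unpublished manuscript*

**Abstract.** A submersible in an ideal fluid obeys Kirchhoff's equations on $\mathbf{SE}(3)$. We consider a vehicle with one fixed, reversible thruster. For almost every inertia and thruster placement, there is a body axis whose position and direction can follow any Lipschitz reference, to any tolerance, after an arbitrarily short transient. The feedback spins the vehicle about this axis and requires sufficiently large thrust. It is semi-global and tolerates unknown bounded forces and linear drag. The count of five is sharp: in the undisturbed model, neither one thruster nor a generic pair can track arbitrary poses. On every compact connected semisimple Lie group of dimension $n$, a generic single-input Lie–Poisson system likewise tracks $n-1$ degrees of freedom.

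## 1 Introduction

A basic question in the control of mechanical systems is how much of a prescribed motion a given set of actuators can reproduce. With full actuation, geometric controllers reproduce all of it (Bullo and Murray, 1999; Hampsey et al., 2025). Hampsey et al. (2026) obtained such a controller, from a Hamiltonian error system, for a submersible whose rotational and translational inertias are coupled. Their design uses six inputs and coincident centres of mass and buoyancy, and its conclusion on state tracking assumes a bounded reference position.

Fewer inputs suffice if a small error is accepted. Bullo et al. (2000) developed oscillatory motion algorithms on Lie groups, and Morin and Samson (2003) obtained practical tracking of arbitrary curves for driftless systems. The work closest to ours is that of Chambrion and Sigalotti (2008), completed by Barbero-Liñán and Sigalotti (2015). They show that an ellipsoidal submarine with two torques and one force can approximate any pose curve on a finite time interval. These methods exploit interactions between distinct inputs. With one input, the first direction generated by oscillation has a fixed sign, and this obstructs small-time local controllability (Lewis, 1997).

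A second line of research exploits the free motion. Recurrence gives controllability of the momentum equation (Manikonda and Krishnaprasad, 2002), but it does not constrain the path. Nordkvist and Bullo (2008) designed manoeuvres along relative equilibria. The monospinner of Zhang et al. (2016) regulates its position with one propeller, using a controllable linearisation about a spinning hover. For a submersible with one thruster, the linearisation about a steady spin is never controllable.

In this paper, we show that one thruster of sufficient strength generically tracks five degrees of freedom to any tolerance. The sixth is spent on a steady rotation. The key observation is that the Hamiltonian structure forces the second-order response in the uncontrollable direction to change sign across a resonance.

We fix notation in §2 and describe the model in §3. In §4 we construct small periodic solutions of an error system along which the linearisation is controllable. This is an instance of the return method (Coron, 1992). It draws on the nonsingular controls of Sontag (1992) and on second-order arguments of the kind used by Bittanti et al. (1973) and Cerpa and Crépeau (2009). In §5 we prove the tracking theorem under four algebraic conditions and show that the last degree of freedom cannot be recovered. In §6 we verify the conditions for almost every thruster on the BlueROV2 model of Hampsey et al. (2026), for almost every vehicle, and for almost every system on a compact semisimple group.

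## 2 Preliminaries

Throughout, $\mathbf G$ is either $\mathbf{SE}(3)$ or a compact connected semisimple matrix group, and $n=\dim\mathbf G$. We identify the Lie algebra and its dual with $\mathbb R^n$, so that $\operatorname{ad}^*=\operatorname{ad}^\top$. The matrix corresponding to $U\in\mathbb R^n$ is $U^\wedge$. For compact $\mathbf G$, the coordinates are orthonormal for an $\operatorname{Ad}$-invariant inner product. For $\mathbf{SE}(3)$, we write $Q=(R,x)$, $U=(\omega,v)$ and
$$\operatorname{ad}_{(\omega,v)}=\begin{pmatrix}\omega^\times&0\\ v^\times&\omega^\times\end{pmatrix}.$$
In both cases $\operatorname{tr}\operatorname{ad}_U=0$. The Euclidean norm on $\mathbb R^n$ induces a left-invariant distance $\operatorname{dist}$ on $\mathbf G$.

Fix a generator $\xi$ of a circle subgroup. For $\mathbf{SE}(3)$ take $\xi=(e_3,0)$. For compact $\mathbf G$ take any such generator that is regular, meaning that its centraliser is a Cartan subalgebra. Then $\Lambda:=\operatorname{ad}_\xi$ is skew-symmetric, and there is an orthogonal splitting
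$$\mathbb R^n=\mathfrak z\oplus\mathfrak m,\qquad \mathfrak z:=\ker\Lambda,\qquad \mathfrak m:=\operatorname{im}\Lambda,$$
with $\mathfrak z$ abelian. For $\mathbf{SE}(3)$, $\mathfrak z$ is spanned by $(e_3,0)$ and $(0,e_3)$. We write $w_\parallel$ for the component of a vector in $\mathfrak z$, and $S_\perp$ for the $\mathfrak m\times\mathfrak m$ block of a matrix $S$.

We use two classical results.

**(F1)** (Bonnard, 1981). Let $F$ be a complete analytic vector field on $\mathbb R^n$ whose recurrent points are dense, and let $g$ be a constant vector field. If $F$ and $g$ are bracket generating, then any two points are joined by a solution of $\dot x=F(x)+gu$ with piecewise constant $u$.

**(F2)** (Kalman, 1960). Let $\mathcal A(s)$ be smooth and $T$-periodic, and let $x'=\mathcal A(s)x+gu$ be controllable on $[0,T]$. Then
$$-\Sigma'=\Sigma\mathcal A+\mathcal A^\top\Sigma-\Sigma gg^\top\Sigma+I$$
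has a positive definite $T$-periodic solution.

## 3 Dynamical Model for a Single-Thruster Submersible

Let $\mathbb I$ be a positive definite inertia and set $S=\mathbb I^{-1}$. The controlled Lie–Poisson equations are
$$\dot Q=Q(SP)^\wedge,\qquad \dot P=B(P)+bu+d,\qquad B(P):=\operatorname{ad}_{SP}^\top P. \tag{1}$$
Here $u\in\mathbb R$ is the input, $b$ is a fixed wrench and $d$ is an unknown disturbance. We also write $B(\cdot,\cdot)$ for the symmetric bilinear map with $B(P,P)=B(P)$.

For a submersible, (1) is Kirchhoff's system, with
$$\mathbb I=\begin{pmatrix}J&D\\ D^\top&M\end{pmatrix},\qquad P=(\pi,p),\qquad B(P)=(\pi\times\omega+p\times v,\;p\times\omega).$$
A *thruster* is a nonzero force applied at a point of the body. Its wrench belongs to the connected analytic manifold
$$\mathcal B=\{(\tau,f):f\ne0,\ \tau^\top f=0\}.$$
For compact $\mathbf G$ we set $\mathcal B=\mathbb R^n$. A change of body frame $Q\mapsto Qg$ preserves $\mathcal B$ and replaces $(\mathbb I,b)$ by $(\operatorname{Ad}_g^\top\mathbb I\operatorname{Ad}_g,\operatorname{Ad}_g^\top b)$.

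We call $\xi$ a *spin* if $P_*:=\mathbb I\xi$ lies in $\mathfrak z$. Equivalently $B(P_*)=0$, so that $\exp(t\xi^\wedge)$ is a free motion. For a spin, define the skew-symmetric matrix $\Omega$ by
$$Y^\top\Omega X=P_*^\top[X,Y].$$
If $\zeta\in\mathfrak z$, then $\operatorname{ad}_\zeta$ vanishes on $\mathfrak z$ and commutes with $\Lambda$. Its image therefore lies in $\mathfrak m$, which is orthogonal to $P_*$. Hence $\Omega$ vanishes on $\mathfrak z$ and maps into $\mathfrak m$, and the Jacobi identity gives
$$\Omega\operatorname{ad}_\zeta+\operatorname{ad}_\zeta^\top\Omega=0,\qquad\zeta\in\mathfrak z. \tag{2}$$
In particular $\Omega$ commutes with $\Lambda$, so $N:=\Omega\Lambda^{-1}$ is a symmetric operator on $\mathfrak m$. The linearisation of $B$ at the spin is
$$A:=2B(P_*,\cdot)=\Omega S-\Lambda,\qquad\operatorname{im}A\subset\mathfrak m. \tag{3}$$
On $\mathbf{SE}(3)$ one has $P_*=(\alpha e_3,\beta e_3)$ with $\alpha>0$, and
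$$\Omega=\begin{pmatrix}\alpha e_3^\times&\beta e_3^\times\\ \beta e_3^\times&0\end{pmatrix},\qquad N=\begin{pmatrix}\alpha I_2&\beta I_2\\ \beta I_2&0\end{pmatrix}. \tag{4}$$

Let $\sigma>0$, with $i\sigma$ not an eigenvalue of $A$. The harmonic response of $w'=Aw+b\cos\sigma s$ is
$$w_\sigma(s)=\operatorname{Re}\big[(i\sigma-A)^{-1}b\,e^{i\sigma s}\big].$$
Its mean second-order effect on the momentum in $\mathfrak z$ is the rational function
$$\Pi(\sigma):=\operatorname{mean}B(w_\sigma)_\parallel .$$

**Definition 3.1.** The pair $(\mathbb I,b)$ is *admissible* if $\xi$ is a spin and the following hold.

- **(C1)** $\mathbb I_\perp-N$ is invertible.
- **(C2)** $A$ is diagonalisable over $\mathbb C$, with spectrum on the imaginary axis.
- **(C3)** The smallest subspace $\mathcal S(b)$ that contains $b$ and is closed under $B(\cdot,\cdot)$ is $\mathbb R^n$.
- **(C4)** $b_\parallel$ and the values of $\Pi$ span $\mathfrak z$.

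Conditions (C1) and (C2) say that the spin is nondegenerate and linearly stable. Condition (C3) is the accessibility test of Lewis and Murray (1997).

Two sufficient tests will be useful. First, (C2) holds if $A|_{\mathfrak m}$ is diagonalisable with nonzero imaginary eigenvalues, because then $\mathbb R^n=\mathfrak m\oplus\ker A$. Second, $2\sigma^2\Pi(\sigma)\to B(b)_\parallel$ as $\sigma\to\infty$. On $\mathbf{SE}(3)$, (C4) therefore holds if $b_\parallel$ and $B(b)_\parallel$ are linearly independent.

## 4 Lie Group Error and Dynamics

Let $(\mathbb I,b)$ be admissible. Given a Lipschitz curve with $\dot Q_r=Q_rU_r^\wedge$ and a spin rate $\lambda>0$, define
$$E:=\exp(-\lambda t\xi^\wedge)Q_r^{-1}Q,\qquad W:=P/\lambda,\qquad \hat u:=u/\lambda^2. \tag{5}$$
These quantities do not depend on the inertial frame. In the time $s=\lambda t$ they satisfy
$$\begin{aligned}E'&=E(SW)^\wedge-\xi^\wedge E-\lambda^{-1}(e^{-s\Lambda}U_r)^\wedge E,\\ W'&=B(W)+b\hat u+\lambda^{-2}d.\end{aligned} \tag{6}$$
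Since $e^{-s\Lambda}$ is orthogonal, the reference and the disturbance act, on compact sets, as a perturbation of order
$$\gamma:=|U_r|/\lambda+|d|/\lambda^2.$$

The unperturbed system is autonomous and has the equilibrium $(I,P_*)$. Near it we use coordinates $q=(\eta,w)$, with $E=\exp\eta^\wedge$ and $W=P_*+w$. The unperturbed system then reads
$$q'=F(q)+\bar b\hat u, \tag{7}$$
where $F$ is analytic and $\bar b$ denotes the constant vector field $(0,b)$. The $w$-component of $F$ is $Aw+B(w)$. The linearisation $\mathcal A=DF(0)$ is
$$\mathcal A(\eta,w)=(Sw-\Lambda\eta,\;Aw).$$

Put $\mathfrak z_b:=\mathfrak z\cap b^\perp$. By (3), the linearised system conserves the component of $w$ in $\mathfrak z_b$ for every input. On $\mathbf{SE}(3)$ this subspace is never zero. The next two lemmas provide the means to control this component.

**Lemma 4.1.** *The field $\bar b$ and its iterated brackets with $F$ and $\bar b$ span the tangent space at every point. Moreover, $W'=B(W)+b\hat u$ can be steered between any two points by a piecewise constant input.*

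*Proof.* In the variables $(E,W)$,
$$[\bar w_1,F]=\big(E(Sw_1)^\wedge,\,2B(w_1,W)\big),\qquad [\bar w_2,[\bar w_1,F]]=\big(0,\,2B(w_1,w_2)\big).$$
The iterated brackets span the Lie ideal generated by $\bar b$. By (C3), this ideal contains $\bar w$ and $[\bar w,F]$ for every $w\in\mathbb R^n$. These fields span the tangent space.

The same computation shows that $B$ and $b$ are bracket generating. The flow of $B$ preserves $P^\top SP$. Its divergence is $\operatorname{tr}\operatorname{ad}_{SP}$ plus the trace of a skew-symmetric matrix times $S$, and so is zero. Poincaré recurrence and (F1) give the second claim. ∎

**Lemma 4.2.** *For every nonzero $\zeta\in\mathfrak z_b$, the function $\zeta^\top\Pi$ takes both signs.*

*Proof.* We first show that for every $\zeta\in\mathfrak z$ there is a symmetric matrix $C$ with
$$\zeta^\top B(w)=w^\top CAw\qquad\text{for all }w. \tag{8}$$
Write $Z=\operatorname{ad}_\zeta$, so that $\zeta^\top B(w)=-w^\top ZSw$. By (3), it is enough to find a symmetric $C$ that commutes with $\Lambda$ and satisfies $C\Omega=-Z$, because $C\Lambda$ is then skew-symmetric.

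If $\Omega$ is invertible on $\mathfrak m$, take $C=-Z\Omega^{-1}$ on $\mathfrak m$ and $C=0$ on $\mathfrak z$. This matrix is symmetric by (2).

On $\mathbf{SE}(3)$, the remaining case is $\beta=0$. For $\zeta=(0,e_3)$, take $C=-\alpha^{-1}\left(\begin{smallmatrix}0&I_3\\ I_3&0\end{smallmatrix}\right)$. For $\zeta=\xi$, the choice $C=-S$ satisfies (8) directly. The general $\zeta$ follows by linearity.

For compact $\mathbf G$, one has $\Omega=\operatorname{ad}_{P_*}$. **For these groups we add to Definition 3.1 the requirement that $P_*$ be regular**, so that $\Omega$ is invertible on $\mathfrak m$. This is part of admissibility from here on, and it is verified with the other conditions in Theorem 6.3.

Now $Aw_\sigma=w_\sigma'-b\cos\sigma s$, and $w_\sigma^\top Cw_\sigma'$ has zero mean. Hence
$$\zeta^\top\Pi(\sigma)=-\tfrac12\operatorname{Re}\,b^\top C(i\sigma-A)^{-1}b=\tfrac12\,b^\top CA(\sigma^2+A^2)^{-1}b .$$
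By (C2), we can write $b=b_0+\sum_\nu b_\nu$ with $Ab_0=0$ and $A^2b_\nu=-\nu^2b_\nu$, where the $\nu$ are distinct and positive. Thus
$$\zeta^\top\Pi(\sigma)=\sum_\nu\frac{r_\nu}{\sigma^2-\nu^2},\qquad r_\nu=\tfrac12\,b^\top CAb_\nu. \tag{9}$$
If $\zeta\in\mathfrak z_b$ is nonzero, then (C4) shows that this function is not identically zero. So some $r_\nu$ is nonzero, and the function changes sign across $\sigma=\nu$. ∎

**Proposition 4.3.** *System (7) has arbitrarily small smooth periodic solutions $(q_\circ,\hat u_\circ)$ along which its linearisation is controllable over one period.*

*Proof.* **Choice of frequencies.** Suppose that $\mathcal A(\eta,w)=0$. Then $w=\mathbb IY$ with $Y=\Lambda\eta\in\mathfrak m$, and
$$0=Aw=\Lambda(N-\mathbb I_\perp)Y.$$
By (C1), $Y=0$, so $\ker\mathcal A=\mathfrak z\times\{0\}$. Counting dimensions gives $\operatorname{im}\mathcal A=\mathbb R^n\times\mathfrak m$. Let $L(\eta,w)$ be the orthogonal projection of $w$ onto $\mathfrak z_b$. Then
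$$\ker L=\operatorname{im}\mathcal A+\mathbb R\bar b. \tag{10}$$

Write $\Pi_b=L(0,\Pi)$. By Lemma 4.2, the values of $\Pi_b$ lie in no closed half-space of $\mathfrak z_b$ bounded by a linear hyperplane. Hence finitely many values $\Pi_b(\sigma_1),\dots,\Pi_b(\sigma_m)$ generate $\mathfrak z_b$ as a convex cone. If $\mathfrak z_b=0$, take $m=0$.

This property survives small changes of the $\sigma_k$. We may therefore take them to be distinct positive integer multiples of some small $\sigma_0>0$. By avoiding a countable set of values of $\sigma_0$, we also ensure that no nonzero integer multiple of $i\sigma_0$ is an eigenvalue of $\mathcal A$.

Let $T$ be the period of $\cos\sigma_0s$. Since $-\sum_k\Pi_b(\sigma_k)$ belongs to the cone, there are $a_k^*>0$ with
$$\sum_k(a_k^*)^2\,\Pi_b(\sigma_k)=0. \tag{11}$$

**Closing the orbit.** Let $C_T^k$ denote the space of $T$-periodic $C^k$ functions with values in $\mathbb R^{2n}$. Define
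$$\mathcal D:C^1_T\times\mathbb R\to C^0_T,\qquad \mathcal D(y,c)=y'-\mathcal Ay-\bar bc.$$
The kernel of $\mathcal D$ is finite dimensional. By the choice of $\sigma_0$, the $T$-periodic solutions of $\ell'=-\mathcal A^\top\ell$ are constant. The Fredholm alternative and (10) therefore give
$$\operatorname{im}\mathcal D=\{h:L\operatorname{mean}h=0\}.$$

For $a\in\mathbb R^m$, let $\hat u_a=\sum_ka_k\cos\sigma_ks$. Let $q_a$ be the zero-mean $T$-periodic solution of $q'=\mathcal Aq+\bar b\hat u_a$. Fix a smooth $T$-periodic function $\psi$ that is analytic on no interval. We look for a solution of (7) of the form
$$q_\circ=\theta q_a+\theta^2y,\qquad \hat u_\circ=\theta\hat u_a+\theta^2c+\theta^3\psi .$$
For $\theta\ne0$, equation (7) is equivalent to
$$\mathcal D(y,c)-\theta^{-2}(F-\mathcal A)(\theta q_a+\theta^2y)-\theta\bar b\psi=0. \tag{12}$$
The left side extends smoothly to $\theta=0$. There it equals $\mathcal D(y,c)-F_2(q_a)$, where $F_2$ is the quadratic part of $F$. Since distinct harmonics are orthogonal,
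$$L\operatorname{mean}F_2(q_a)=\sum_ka_k^2\,\Pi_b(\sigma_k). \tag{13}$$
By (11), equation (12) has a solution $(a^*,y^*,c^*)$ at $\theta=0$.

At this solution, the derivative of (12) in $(y,c)$ is $\mathcal D$. The derivative of (13) in $a$ maps onto $\mathfrak z_b$, since every $a_k^*$ is nonzero. The derivative of (12) in $(a,y,c)$ is therefore surjective, with finite dimensional kernel. The implicit function theorem gives solutions for all small $\theta$, and $(q_\circ,\hat u_\circ)=O(\theta)$ uniformly in $s$. Smoothness of $q_\circ$ follows from (7).

**Controllability.** Fix a small $\theta\neq0$. The input $\hat u_\circ$ is a trigonometric polynomial plus $\theta^3\psi$, so it is analytic on no interval. Suppose that the linearisation is not controllable on $[0,T]$. Then $\ell'=-DF(q_\circ)^\top\ell$ has a nonzero solution with $\ell^\top\bar b\equiv0$ on $[0,T]$.

For an analytic vector field $X$, the function $h_X=\ell^\top X(q_\circ)$ satisfies
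$$h_X'=h_{[F,X]}+\hat u_\circ h_{[\bar b,X]}.$$
Assume $h_X\equiv0$. If $h_{[\bar b,X]}$ were nonzero on some interval, then $\hat u_\circ=-h_{[F,X]}/h_{[\bar b,X]}$ there. The pair $(q_\circ,\ell)$ would solve an analytic autonomous equation, and $\hat u_\circ$ would be analytic on that interval. Hence $h_{[\bar b,X]}\equiv0$, and then $h_{[F,X]}\equiv0$.

By induction from $X=\bar b$, the covector $\ell$ annihilates all the brackets in Lemma 4.1. This forces $\ell=0$, a contradiction. ∎

## 5 Tracking Control

In this section, we spin the vehicle up and then stabilise the error to the periodic solution of Proposition 4.3.

Fix a tolerance $\varepsilon>0$. Choose $q_\circ$, corresponding to $(E_\circ,W_\circ)$, with $\operatorname{dist}(E_\circ,I)\le\varepsilon/2$. By Lemma 4.1, a piecewise constant input $\hat u_0$ steers $W$ from $0$ to a point of the periodic curve $W_\circ$ in some time $T_0$. Shift the phase of $(q_\circ,\hat u_\circ)$ so that this point is $W_\circ(T_0)$. Let $\Sigma$ be given by (F2) for the linearisation along $q_\circ$. With $t_0=T_0/\lambda$, the control law is
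$$u=\begin{cases}\lambda^2\hat u_0(\lambda t),&0\le t<t_0,\\[2pt] \lambda^2\big[\hat u_\circ(\lambda t)-\bar b^\top\Sigma(\lambda t)\big(q-q_\circ(\lambda t)\big)\big],&t\ge t_0.\end{cases} \tag{14}$$

It remains to specify $Q_r$ in (5). Given a desired curve with $\dot Q_d=Q_dU_d^\wedge$ and a settling time $t_1>t_0$, set $Q_r=Q_d\Gamma$. The curve $\Gamma$ starts at
$$\Gamma(t_0)=Q_d(t_0)^{-1}Q(t_0)E_\circ(T_0)^{-1}\exp(-T_0\xi^\wedge).$$
It follows a minimising geodesic at constant speed, reaches $I$ at time $t_1$, and stays there. This choice makes $E=E_\circ(T_0)$ at time $t_0$. The controller uses no future values of $Q_d$.

**Theorem 5.1.** *Let $(\mathbb I,b)$ be admissible and let $\varepsilon>0$. There is $\delta>0$ such that, for all $\rho,t_1>0$, the following holds for every sufficiently large $\lambda$. Suppose that*
$$|U_d|\le\rho,\qquad\operatorname{dist}(Q(0),Q_d(0))\le\rho,\qquad|P(0)|\le\rho,$$
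*and that the disturbance satisfies*
$$|d|\le\rho(1+|P|)+\delta|P|^2. \tag{15}$$
*Then the solution of (1) and (14) exists for all time, $P$ and $u$ are bounded, and*
$$\operatorname{dist}\big(Q(t),\,Q_d(t)\exp(\lambda t\xi^\wedge)\big)\le\varepsilon\qquad\text{for all }t\ge t_1 .$$
*In particular, on $\mathbf{SE}(3)$,*
$$|x-x_d|\le\varepsilon,\qquad|Re_3-R_de_3|\le\varepsilon\qquad\text{for all }t\ge t_1 .$$

*Proof.* Put $\tilde q=q-q_\circ$ and consider the Lyapunov function $\mathcal L=\tilde q^\top\Sigma\tilde q$. For $s\ge T_0$ and small $\tilde q$, equations (6), (14) and the Riccati equation give
$$\mathcal L'\le-|\tilde q|^2-(\bar b^\top\Sigma\tilde q)^2+c_1|\tilde q|^3+c_1\gamma|\tilde q|.$$
The constant $c_1$ is independent of $\lambda$, $Q_r$ and $d$.

Choose $c_0>0$ so small that, on the tube $\mathcal L\le c_0$, this estimate is valid, $c_1|\tilde q|\le\frac12$ and $\operatorname{dist}(E,I)\le\varepsilon$. Let $c_2$ bound $|W|$ on the tube. There is $\gamma_0>0$ such that $\mathcal L'<0$ whenever $c_0/2\le\mathcal L\le c_0$ and $\gamma\le\gamma_0$. A solution with $\mathcal L\le c_0/2$ therefore remains in the tube as long as $\gamma\le\gamma_0$.

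During start-up, $|W(0)|\le\rho/\lambda$ and
$$|d|/\lambda^2\le\rho(1+\lambda|W|)/\lambda^2+\delta|W|^2 .$$
Take $\delta$ small, independently of $\rho$ and $t_1$, and then take $\lambda$ large. By Grönwall's inequality, $W$ stays as close as we wish on $[0,T_0]$ to the undisturbed solution from $0$. Since $E=E_\circ(T_0)$ at the switching time, we can ensure $\mathcal L\le c_0/2$ there.

The distance travelled during start-up is $\int_0^{T_0}|SW|\,ds$, which is bounded independently of $\lambda$. For $\lambda\ge2T_0/t_1$, the curve $\Gamma$ thus stays in a fixed compact set and has bounded speed. Consequently
$$U_r=\operatorname{Ad}_\Gamma^{-1}U_d+(\Gamma^{-1}\dot\Gamma)^\vee$$
satisfies $|U_r|\le\rho'$, with $\rho'$ independent of $\lambda$. On the tube,
$$\gamma\le\rho'/\lambda+\rho(1+\lambda c_2)/\lambda^2+\delta c_2^2 .$$
If $\delta c_2^2\le\gamma_0/2$, this is at most $\gamma_0$ for all large $\lambda$.

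The solution therefore stays in the tube for all $t\ge t_0$, which bounds $P$ and $u$. For $t\ge t_1$ we have $Q_r=Q_d$. By left invariance, the distance in the statement then equals $\operatorname{dist}(E,I)\le\varepsilon$. ∎

**Remark 5.2.** Every Lipschitz curve $(x_d,n_d)$ in $\mathbb R^3\times S^2$ is covered. To lift it, solve $\dot R_d=(n_d\times\dot n_d)^\times R_d$ with $R_d(0)e_3=n_d(0)$. The curve need not be bounded or dynamically feasible. Bound (15) allows non-neutral buoyancy, distinct centres of mass and buoyancy, any linear drag, and sufficiently small quadratic drag. None of these needs to be known to the controller, apart from the bound.

We now show that the remaining degree of freedom cannot be tracked, and that a second thruster in general position does not change this.

**Theorem 5.3.** *Let $d=0$, and consider either of the following systems:*

1. *system (1), with any $\mathbb I$ and any $b\neq0$;*
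2. *a submersible with two thrusters, so that $bu$ is replaced by $b_1u_1+b_2u_2$, with $(\mathbb I,b_1,b_2)$ outside a null set.*

*There are a smooth periodic curve $Q_d$ and an $\varepsilon>0$ such that no solution, for any initial state and any locally integrable input, satisfies $\operatorname{dist}(Q,Q_d)\le\varepsilon$ for all large $t$.*

*Proof.* Let $\mathcal W$ be the span of the input wrenches. Suppose first that there is $\zeta\perp\mathcal W$ such that the quadratic form $\zeta^\top B$ is positive definite on $\mathcal W$. Let $\Theta$ be the orthogonal projection onto $\mathcal W^\perp$. For $Q=\exp\eta^\wedge$ near $I$, put
$$h=P^\top(\zeta+k\Theta\mathbb I\eta).$$
The inputs do not appear in $\dot h$. Since $\dot\eta=SP+O(|\eta||P|)$,
$$\dot h=\zeta^\top B(P)+k|\Theta P|^2+O(|\eta||P|^2).$$
Fix $k$ large, and then a small neighbourhood of $I$. On it, $\dot h\ge c|P|^2\ge c'h^2$ with $c,c'>0$.

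A solution that stays in this neighbourhood has $h\le0$, since otherwise $h$ would blow up in finite time. Hence $\int^\infty|P|^2dt<\infty$, and the distance travelled in intervals of fixed length tends to zero. Any nonconstant periodic curve in the neighbourhood then serves as $Q_d$, with $\varepsilon$ small.

For two thrusters, such a $\zeta$ exists whenever the five vectors
$$b_1,\quad b_2,\quad B(b_1),\quad B(b_2),\quad 2B(b_1,b_2)$$
are linearly independent. For $\mathbb I=I$, $b_1=(e_1,e_2)$ and $b_2=(e_2,e_3)$, the last three are $(0,-e_3)$, $(0,-e_1)$ and $(0,e_2)$. So independence holds at this point, and almost everywhere by analyticity.

For one input, $b^\top SB(b)=0$. If $B(b)\ne0$, it is therefore not parallel to $b$, and again such a $\zeta$ exists.

It remains to treat one input with $B(b)=0$. Choose coordinates $(y,z)\in\mathbb R\times\mathbb R^{n-1}$, centred at $I$, in which the vector field $Q(Sb)^\wedge$ is $\partial_y$. Then $\dot z=\Xi(Q)P$, with $\ker\Xi(Q)=\mathbb Rb$. Thus $\ddot z=\dot\Xi P+\Xi B(P)$ is quadratic in the velocity and vanishes when $\dot z=0$. That is,
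$$\ddot z=\dot y\,H(y,z)\dot z+O(|\dot z|^2)$$
for a smooth matrix $H$.

Solve $\partial_y\Phi=-\Phi H$ with $\Phi(0,z)=I$. The vector $\mu=\Phi\dot z$ satisfies $|\dot\mu|\le k|\mu|^2$ near $I$, for some $k>0$. Shrink the neighbourhood so that $\|\Phi^{-1}-I\|\le\frac14$ and $|z|\le1/(20k)$.

Consider a solution that lies in this neighbourhood from time $0$. Either $\mu\equiv0$ and $z$ is constant, or $\mu$ never vanishes. In the latter case, $\hat\mu=\mu/|\mu|$ satisfies $|\dot{\hat\mu}|\le k|\mu|$. As long as $|\hat\mu-\hat\mu(0)|\le\frac14$, we have $\hat\mu(0)^\top\dot z\ge|\mu|/2$, and hence
$$\int_0^t|\mu|\le2|z(t)-z(0)|\le\frac1{5k}.$$
This gives $|\hat\mu-\hat\mu(0)|\le\frac15$, so the estimate persists.

The length of the curve $z$ on any such time interval is therefore at most three times the distance between its endpoints. No such curve can stay close, for a whole period, to a periodic curve along which $z$ is nonconstant. ∎

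## 6 Examples and Generic Vehicles

We first give a way to verify (C3) without computing long products.

**Lemma 6.1.** *Let $\xi$ be a spin and let $b'\in\mathfrak m$. Suppose that $Ab',A^2b',\dots$ span $\mathfrak m$, and that $P_*$ and the vectors $B(w)_\parallel$, $w\in\mathfrak m$, span $\mathfrak z$. Then $b_\theta=P_*+\theta b'$ satisfies (C3) for all small $\theta\ne0$.*

*Proof.* Consider the limits, as $\theta\to0$, of convergent families $w_\theta\in\mathcal S(b_\theta)$. They form a subspace closed under $B(\cdot,\cdot)$. It contains $P_*$, so it is invariant under $A$. It also contains $Ab'=\lim\theta^{-1}B(b_\theta)$. Hence it contains $\mathfrak m$ and $B(\mathfrak m)$, and equals $\mathbb R^n$. Families converging to a basis are linearly independent for small $\theta$. ∎

The next result concerns the block structure of a vehicle with two perpendicular planes of symmetry meeting along its third axis.

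**Proposition 6.2.** *On $\mathbf{SE}(3)$, suppose that $\mathbb I\xi=(\alpha e_3,0)$ and that $\mathbb I$ preserves $\mathfrak z$. Let $\bar J$ be the upper left $2\times2$ block of $J-DM^{-1}D^\top$, with eigenvalues $\bar J_1,\bar J_2$. Suppose that*
$$\nu^2:=(\alpha/\bar J_1-1)(\alpha/\bar J_2-1)$$
*is positive and different from $1$. Then $(\mathbb I,b)$ is admissible for almost every thruster $b$.*

*Proof.* By (4), the Schur complement of the translational block of $\mathbb I_\perp-N$ is $\bar J-\alpha I_2$. It is invertible, which gives (C1). With $j=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$,
$$A|_{\mathfrak m}=\begin{pmatrix}j(\alpha\bar J^{-1}-I_2)&*\\0&-j\end{pmatrix}.$$
Its eigenvalues $\pm i\nu,\pm i$ are distinct and nonzero, which gives (C2).

The vectors that are not cyclic for $A|_{\mathfrak m}$ form two planes in $\mathfrak m\cong\mathbb R^4$. The three-dimensional cone $\tau'\perp f'$ therefore contains a cyclic vector $b'=(\tau',f')$ with $f'\ne0$. For $\theta\neq0$, the wrench $P_*+\theta b'$ is a thruster.

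The $(0,e_3)$-component of $B$ is $e_3^\top(p\times\omega)$. It does not vanish identically on $\mathfrak m$, where the transverse components of $\omega$ and $p$ are independent coordinates. By Lemma 6.1, some thruster satisfies (C3).

Next take $b=(e_2+\theta e_3,\theta e_1)$. Then $b_\parallel=\theta\xi$, while the $(0,e_3)$-component of $B(b)$ is $\theta(S_{22}+O(\theta))$. So $b_\parallel$ and $B(b)_\parallel$ are independent for small $\theta\ne0$.

Each of (C3) and (C4) is thus implied by the nonvanishing of a polynomial that is not identically zero on $\mathcal B$. Both hold almost everywhere. ∎

For the BlueROV2 Heavy, Hampsey et al. (2026) use
$$J=0.28I_3,\qquad D=0.23\,e_3^\times,\qquad M=\operatorname{diag}(17,24.2,26.07).$$
These values give $\alpha=0.28$ and
$$\bar J_1=0.28-\frac{0.23^2}{24.2},\qquad\bar J_2=0.28-\frac{0.23^2}{17},\qquad\nu^2\approx8.8\times10^{-5}.$$
Theorem 5.1 therefore applies to this model, spinning about its yaw axis, for almost every placement of one thruster.

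Proposition 6.2 also covers every body of revolution with $\alpha\notin\{\bar J_1,2\bar J_1\}$. The spin does not change the region occupied by such a hull, so the hull as a set follows any prescribed Lipschitz rigid motion to any tolerance.

We now remove all symmetry assumptions.

**Theorem 6.3.** *Let $\mathbf G$ be $\mathbf{SE}(3)$ or a compact connected semisimple group. For almost every pair of a positive definite inertia $\mathbb I$ and a wrench $b\in\mathcal B$, there is a body frame in which the pair is admissible. Theorem 5.1 then gives practical tracking on the $(n-1)$-dimensional space $\mathbf G/\exp(\mathbb R\xi^\wedge)$ with one input.*

*Proof.* **Inertias with a prescribed spin.** Let $\mathcal V$ be the set of inertias for which $\xi$ is a spin. It is a convex open subset of a linear space of codimension $\dim\mathfrak m$ in the symmetric matrices.

On the connected analytic manifold $\mathcal V\times\mathcal B$, consider four properties: (C1), (C3), (C4) and invertibility of $N$. For compact $\mathbf G$, the last is regularity of $P_*$. If one of these properties holds at some point, then it holds wherever a certain nonzero analytic determinant does not vanish, and hence almost everywhere. For (C4), fix finitely many frequencies that suffice at the given point and clear the denominators $\det(\sigma^2+A^2)$.

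On $\mathbf{SE}(3)$, Proposition 6.2 supplies a point for the first three properties. By (4), $N$ is invertible when $\beta\ne0$.

For compact $\mathbf G$, split $\mathfrak m$ into root planes $\mathfrak m_\chi$, on which $\operatorname{ad}_\zeta=\chi(\zeta)j$. Take
$$S=I\ \text{ on }\mathfrak z,\qquad S=I+c_\chi\operatorname{diag}(1,4)\ \text{ on }\mathfrak m_\chi,$$
with $c_\chi>0$. Then $P_*=\xi$, $N=I$ and $\mathbb I_\perp<N$. The eigenvalues of $A$ on $\mathfrak m_\chi$ are $\pm2ic_\chi\chi(\xi)$, and we choose the $c_\chi$ to make them all distinct.

Let $b'\in\mathfrak m$ have component $b'_\chi=(1,1)$ in every root plane. It is cyclic for $A|_{\mathfrak m}$, and
$$\zeta^\top B(b'_\chi)=3c_\chi\chi(\zeta).$$
The roots span $\mathfrak z^*$, so Lemma 6.1 gives a point satisfying (C3). For $b=b'$, the coefficients in (9) are $\frac32c_\chi\chi(\zeta)$. They vanish simultaneously only for $\zeta=0$, which gives (C4).

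**General inertias.** The orbit $\mathcal O=\operatorname{Ad}_{\mathbf G}\xi$ has dimension $\dim\mathfrak m$. Call $\operatorname{Ad}_g\xi$ a spin of $\mathbb I$ if $\operatorname{Ad}_g^\top\mathbb I\operatorname{Ad}_g\in\mathcal V$. Cover $\mathcal O$ by countably many open sets carrying smooth maps $g(X)$ with $X=\operatorname{Ad}_{g(X)}\xi$.

For $(\mathbb I',b')\in\mathcal V\times\mathcal B$, each map
$$(X,\mathbb I',b')\mapsto\big(\operatorname{Ad}_{g(X)}^{-\top}\mathbb I'\operatorname{Ad}_{g(X)}^{-1},\ \operatorname{Ad}_{g(X)}^{-\top}b'\big)$$
is smooth between manifolds of equal dimension, and so sends null sets to null sets. For almost every $(\mathbb I,b)$, every spin in $\mathcal O$ therefore has the four properties in a suitable body frame. Fix such a pair. It remains to find a spin satisfying (C2).

**A stable spin.** Let $K(U)=\frac12U^\top\mathbb IU$. With $Y=\Lambda X$ and $P_*=\mathbb I\xi$,
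$$K(\operatorname{Ad}_{\exp X^\wedge}\xi)=K(\xi)-P_*^\top Y+\tfrac12\big(Y^\top\mathbb IY-P_*^\top[X,Y]\big)+O(|X|^3).$$
This holds in every body frame. So the spins are the critical points of $K|_{\mathcal O}$, and the Hessian at a spin is $\mathbb I_\perp-N$ in the corresponding frame. All these Hessians are nondegenerate by (C1).

For compact $\mathbf G$, choose a maximum of $K|_{\mathcal O}$. There $N>\mathbb I_\perp>0$.

For $\mathbf{SE}(3)$, we have $\mathcal O=\{(\omega,v):|\omega|=1,\ v\perp\omega\}$. For fixed $\omega$, the function $K$ is a strictly convex quadratic in $v$, and its minimiser depends smoothly on $\omega$. Maximise the resulting minimum over $\omega\in S^2$. This gives a critical point whose Hessian has exactly two negative eigenvalues. Since $\beta\neq0$, (4) shows that $N$ has exactly two positive eigenvalues.

In both cases, if $N$ has $k$ positive eigenvalues, then $\mathbb I_\perp-N$ has $k$ negative eigenvalues. The Schur complement formula gives $S_\perp^{-1}\le\mathbb I_\perp$. Hence $S_\perp^{-1}-N$ has at least $k$ negative eigenvalues, so all $k$ positive eigenvalues of
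$$\hat N=S_\perp^{1/2}NS_\perp^{1/2}$$
exceed $1$. The remaining eigenvalues of $\hat N$ are negative. Thus $I-\hat N^{-1}>0$, or equivalently $S_\perp-N^{-1}>0$. By (3),
$$A|_{\mathfrak m}=\Omega\,(S_\perp-N^{-1}).$$
This is an invertible skew-symmetric operator times a positive definite one. It is diagonalisable with nonzero imaginary eigenvalues, which proves (C2). ∎

## 7 Discussion

The vector $B(b)$ has two roles. Near a fixed pose it produces a drift of one sign, which is the main obstruction in Theorem 5.3. Near a spin, its axial part is the high-frequency coefficient of $\Pi$. Formula (9) shows that any nonzero drift at high frequency must be accompanied by a drift of the opposite sign near a resonance. On $\mathbf{SE}(3)$, two harmonics can therefore be balanced against each other.

The result has costs. Tracking is practical rather than asymptotic, and no accuracy is claimed before $t_1$. The spin axis is determined by the inertia, and the thruster must be reversible. The thrust scales as $\lambda^2$, and we have not estimated how $\lambda$ and $\delta$ depend on $\varepsilon$. Quadratic drag is covered only when it is small. The BlueROV2 example is thus a statement about the model, and does not show that the hardware can perform these motions. Strong quadratic drag and one-directional thrust are left open.

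## 8 Conclusion

We have determined how many degrees of freedom of a generic ideal-fluid submersible can be tracked with one reversible thruster of sufficient strength. A semi-global periodic feedback makes the position and direction of a body axis follow any Lipschitz reference to any tolerance, while the full pose cannot be tracked. The same argument gives $n-1$ degrees of freedom for a generic single-input system on any compact connected semisimple group of dimension $n$.
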